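# Verifying Bayes-Nash Equilibria in Combinatorial Auctions: A Short Proof of the Vertex Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the verification theorem of Bosshard, Bünz, Lubin, and Seuken. The theorem concerns combinatorial auctions with arbitrary allocation and payment rules, linear utilities, and bounded, independent valuations. It says that if strategies are constant on box-shaped cells, then a check at the vertices of the cells bounds the utility loss at every valuation. The original proof uses convexity of the best response utility, a triangulation of each cell, and interpolation on simplices. Ours needs none of these: we fix one deviation and round each coordinate of the valuation in the direction that favors it. The same calculation shows that the bound is exact when all cells lie inside the value spaces, and that linear utilities can be replaced by constant absolute risk aversion.

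## 1. Introduction

In a combinatorial auction (CA), bidders compete for bundles of indivisible goods. Common payment rules, such as first-price and core-selecting rules, reward strategic bidding, so predictions about these auctions rest on equilibrium analysis. Equilibria are rarely available in closed form. One therefore computes a candidate strategy profile and then certifies that it is an $\varepsilon$-Bayes-Nash equilibrium ($\varepsilon$-BNE), meaning that no bidder, whatever their valuation, can gain more than $\varepsilon$ in expectation by deviating.

### 1.1 Verification in CAs

A certificate must cover a continuum of valuations, although only finitely many can be examined. Bosshard, Bünz, Lubin, and Seuken (2020, Theorem 2) resolved this for linear utilities and bounded, independent valuations, strengthening their earlier bound (Bosshard et al., 2017). They divide each value space into boxes, called cells, and assign one bid to each cell. Their theorem states that it suffices to compare this bid with a best response at each vertex of the cell. We call this the *vertex bound*.

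### 1.2 Prior Work on the Vertex Bound

Bosshard et al. (2020) start from the fact that the expected utility of a fixed bid is affine in the valuation, which Rabinovich et al. (2013) and Bosshard, Wang, and Seuken (2018) also exploit. From it they deduce that the best response utility is convex. They then triangulate each cell (Haiman, 1991), bound the best response utility by its interpolant on each simplex, and maximize the difference of two affine functions there. Thoma, Bosshard, and Seuken (2023) extend the method to sequential auctions, again through convexity and linear upper bounds. Pieroth and Sandholm (2024) treat a complementary problem, namely the errors caused by sampling and by searching over finitely many bids.

The original proof can be shortened with standard convex analysis. This shortcut uses three facts: the loss of a fixed bid is convex, a closed box is the convex hull of its vertices, and a convex function has the same supremum on a set as on its convex hull (Rockafellar, 1970, Theorem 32.2). Our proof does without these facts too.

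The device we use instead is not new. A linear function is maximized over a box by choosing each endpoint according to the sign of the coefficient. This is the usual way to compare two decisions in work on minimax regret with interval data (see, e.g., Inuiguchi & Sakawa, 1995; Boutilier et al., 2006). Regret over the cells of a partitioned type space also appears in mechanism design with partial revelation (Hyafil & Boutilier, 2007).

### 1.3 Overview of the Contribution

Our contribution is to observe that this sign rule proves the whole theorem, provided the deviation is fixed first (Section 3.1). A given deviation wins some bundles more often than the prescribed bid does, and others less often. Raising the values of the former and lowering the values of the latter can only make it more profitable. Doing so as far as the cell allows leads to a vertex, where every deviation has already been checked.

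The proof is one paragraph long, is the same in every dimension, and invokes no earlier result. Section 3.2 records two by-products, on exactness and on constant absolute risk aversion. The main proof does not depend on them.

## 2. Preliminaries

We work in the model of Bosshard et al. (2020).

### 2.1 Combinatorial Auctions

Let $N$ be a finite set of bidders. Bidder $i$ is interested in $d$ distinct nonempty bundles $K_1,\dots,K_d$. A *valuation* is a vector $v\in\mathbb R^d_{\ge0}$, with $v(K_k)=v_k$ and $v(K)=0$ for every other bundle $K$. The possible valuations form the *value space* $\mathbb V_i\subseteq\mathbb R^d_{\ge0}$. A *bid* is a vector $b\in\mathbb R^r_{\ge0}$. The bundles and the dimensions may depend on $i$.

When $i$ bids $b$ and the others bid $b_{-i}$, the auction awards $i$ the bundle $X_i(b,b_{-i})$ and charges $p_i(b,b_{-i})\ge0$. The rules $X$ and $p$ are arbitrary. We write $u_i(v,b,b_{-i})$ for the resulting utility at valuation $v$.

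### 2.2 The Bayesian Game

The valuations are random variables $V_i\in\mathbb V_i$ with a commonly known joint distribution. A *strategy* is a map $s_i:\mathbb R^d_{\ge0}\to\mathbb R^r_{\ge0}$. For a given strategy profile $s$, the *expected utility* and the *best response utility* are

$$
\bar u_i(v,b):=\mathbb E\big[u_i(v,b,s_{-i}(V_{-i}))\,\big|\,V_i=v\big],
\qquad
\bar u_i^{BR}(v):=\sup_{b'\in\mathbb R^r_{\ge0}}\bar u_i(v,b').
$$

The supremum need not be attained. The *utility loss* of bid $b$ at valuation $v$ is

$$
l_i(v,b):=\bar u_i^{BR}(v)-\bar u_i(v,b).
$$

As usual, these definitions presuppose that the expectations exist and are finite. This is automatic for strategies that are constant on finitely many cells, because the expectations are then finite sums.

**Definition 1 ($\varepsilon$-BNE).** The profile $s$ is an *$\varepsilon$-BNE* if $l_i(v,s_i(v))\le\varepsilon$ for all $i\in N$ and all $v\in\mathbb V_i$. The least such number is the *true $\varepsilon$* of $s$.

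## 3. The Vertex Bound

### 3.1 Proving the Upper Bound on $\varepsilon$

We make the same three assumptions as the original theorem.

**Assumption 1 (Linear Utilities).** For every bidder, $u_i(v,b,b_{-i})=v(X_i(b,b_{-i}))-p_i(b,b_{-i})$.

**Assumption 2 (Bounded Value Spaces).** The sets $\mathbb V_i$ are bounded.

**Assumption 3 (Independent Valuations).** The joint distribution of $(V_i)_{i\in N}$ is the product of its marginals.

By Assumption 3, the conditioning in the definition of $\bar u_i$ can be dropped. Hence $\bar u_i$, $\bar u_i^{BR}$, and $l_i$ are defined at every valuation in $\mathbb R^d_{\ge0}$, including those outside $\mathbb V_i$.

#### 3.1.1 The Idea in One Dimension

Suppose a bidder wants a single bundle and bids $b$ at all values in $[x,y)$. Consider a deviation $b'$. If $b'$ wins more often than $b$, its advantage over $b$ grows with the value, so it is at most the advantage at $y$. Otherwise the advantage does not grow, so it is at most the advantage at $x$. In both cases it is at most $\max\{l_i(x,b),\,l_i(y,b)\}$. With several bundles, we make this choice once for each bundle.

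#### 3.1.2 The Bound in Any Dimension

**Definition 2 (Cells and Vertices).** Let $x,y\in\mathbb R^d_{\ge0}$ with $x_k\le y_k$ for all $k$. The *cell* $[x,y)$ and its set of *vertices* are

$$
[x,y):=\prod_{k=1}^d[x_k,y_k),
\qquad
\operatorname{Vert}(x,y):=\prod_{k=1}^d\{x_k,y_k\}.
$$

A factor $[x_k,x_k)$ is read as $\{x_k\}$, so lower-dimensional cells are allowed.

**Definition 3 (Piecewise Constant Strategy).** A *cell partition* $P_i$ of $\mathbb V_i$ is a family of cells that covers every point of $\mathbb V_i$ exactly once. The strategy $s_i$ is *piecewise constant on $P_i$* if $s_i(v)=s_i(x)$ whenever $v\in[x,y)\in P_i$.

The cells need not form a grid, and they may extend beyond $\mathbb V_i$. If there are infinitely many, the maximum over cells below is read as a supremum.

**Theorem 1** (Bosshard et al., 2020, Theorem 2). *Let Assumptions 1–3 hold, and let each strategy $s_i$ be piecewise constant on a cell partition $P_i$ of $\mathbb V_i$. Then $s$ is an $\hat\varepsilon$-BNE, where*

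$$
\hat\varepsilon:=\max_{i\in N}\ \max_{[x,y)\in P_i}\ \max_{w\in\operatorname{Vert}(x,y)}
\Big(\bar u_i^{BR}(w)-\bar u_i\big(w,s_i(x)\big)\Big).
\tag{1}
$$

*Proof.* Fix a bidder $i$, a valuation $v\in\mathbb V_i$, and any bid $b'$. Let $[x,y)\in P_i$ be the cell containing $v$, and let $b=s_i(v)=s_i(x)$. Switching from $b$ to $b'$ changes the probability of winning $K_k$ by some amount $\delta_k$, and the expected payment by some amount $\pi$. By Assumption 3, these amounts do not depend on $i$'s valuation. By Assumption 1, the gain from switching at any valuation $z$ is therefore

$$
G(z):=\bar u_i(z,b')-\bar u_i(z,b)=\sum_{k=1}^d\delta_kz_k-\pi .
\tag{2}
$$

Let $w$ be the vertex with $w_k=y_k$ if $\delta_k>0$ and $w_k=x_k$ otherwise. Since $x_k\le v_k\le y_k$, we have $\delta_kv_k\le\delta_kw_k$ for every $k$, and so

$$
G(v)\ \le\ G(w)\ \le\ \bar u_i^{BR}(w)-\bar u_i(w,b)\ \le\ \hat\varepsilon .
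\tag{3}
$$

As $b'$ was arbitrary, $l_i(v,s_i(v))\le\hat\varepsilon$. ∎

**Remark 1.** The vertex $w$ depends on the deviation $b'$. This is harmless, because (1) covers all vertices, and it is the reason we need no information about the shape of $\bar u_i^{BR}$. That function enters only through the inequality $\bar u_i(w,b')\le\bar u_i^{BR}(w)$, which holds by definition. Assumption 2 is not used in the proof; it serves to make finitely many cells sufficient.

### 3.2 Two By-Products

#### 3.2.1 The Bound vs. the True $\varepsilon$

Bosshard et al. (2020, Section 5.4) find experimentally that their bound is close to the true $\varepsilon$ on fine grids. If no cell extends beyond the value space, as in the partitions of their Figure 3, the two numbers are equal however coarse the cells are.

**Proposition 1.** *In the setting of Theorem 1, suppose that for every $i$, all cells of $P_i$ are contained in $\mathbb V_i$. Then $\hat\varepsilon$ is the true $\varepsilon$ of $s$.*

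*Proof.* Let $s$ be an $\varepsilon$-BNE. By Theorem 1, it remains to show that $\hat\varepsilon\le\varepsilon$. Fix a bidder $i$, a cell $[x,y)\in P_i$, a vertex $w$ of that cell, and a bid $b'$. Define $G$ as in (2), with $b=s_i(x)$. For $0\le t<1$, the point $x+t(w-x)$ lies in the cell. It thus belongs to $\mathbb V_i$ and is assigned the bid $b$, which gives $G(x+t(w-x))\le\varepsilon$. Since $G$ is continuous, letting $t\to1$ yields $G(w)\le\varepsilon$. Taking the supremum over $b'$ shows that every term in (1) is at most $\varepsilon$. ∎

Like Theorem 1, this proposition concerns the exact quantities in (1). Any numerical error made in evaluating them must be accounted for separately.

#### 3.2.2 Constant Absolute Risk Aversion

Bosshard et al. (2020, Section 9) ask for bounds that cover non-linear utilities, including risk aversion. For constant absolute risk aversion, the same formula works.

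**Proposition 2.** *Theorem 1 and Proposition 1 remain true, with their other hypotheses unchanged, if Assumption 1 is replaced by*

$$
u_i(v,b,b_{-i})=U_i\big(v(X_i(b,b_{-i}))-p_i(b,b_{-i})\big),
\qquad
U_i(t)=\frac{1-e^{-a_it}}{a_i},
$$

*where $a_i>0$ is a fixed constant for each bidder.*

*Proof.* We have $U_i(0)=0$ and $U_i(t-p)=e^{a_ip}\,U_i(t)+U_i(-p)$. Consequently,

$$
\bar u_i(z,b)=\sum_{k=1}^d\mathbb E\big[\mathbf 1\{X_i=K_k\}\,e^{a_ip_i}\big]\,U_i(z_k)+\mathbb E\big[U_i(-p_i)\big],
$$

where $X_i$ and $p_i$ are evaluated at $(b,s_{-i}(V_{-i}))$. By Assumption 3, the expectations do not depend on $z$. Hence (2) becomes $G(z)=\sum_k\delta_kU_i(z_k)-\pi$, with new constants $\delta_k$ and $\pi$. Choose $w$ from the signs of these $\delta_k$ as before. Because $U_i$ is increasing, $\delta_kU_i(v_k)\le\delta_kU_i(w_k)$ for every $k$, and (3) follows. Because $G$ is still continuous, the proof of Proposition 1 also applies. ∎

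## 4. Conclusion

We have proved the vertex bound of Bosshard et al. (2020) under its original hypotheses by treating one deviation at a time. Convexity, triangulation, and interpolation are replaced by one inequality between real numbers for each bundle.

The argument uses only that the gain from a deviation is a sum of monotone functions of the individual values. This is why it also covers constant absolute risk aversion. Correlated valuations and other utility functions need not have this structure, and we make no claim about them.
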